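# How far can resampling/reweighting improve feature learning? A toy-model solution beyond replica symmetry at large sample ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A unit-norm linear classifier trained on two imbalanced Gaussian classes is studied without the replica symmetric (RS) ansatz used by Obuchi and Tanaka. The dimension tends to infinity first and the sample ratio $\alpha$ second, with the resampling/reweighting rule fixed. When the class variances grow in proportion to $\alpha$, the limiting overlap with the true feature is determined for every nonincreasing, nonconstant loss that, on the scale of the noise, is a Lipschitz function plus a function of bounded variation. In this limit one weighting is optimal for all such losses if and only if the variances are equal and the rescaled bias is zero, and uniform weights are then the unique optimum. The zero-one and cross-entropy losses have closed-form learning curves at fixed bias, which give sharp ceilings on the overlap and differ from the RS predictions. For the zero-one loss with fixed variances and bias, a sharp lower bound of order $\alpha^{-2/3}$ on the error is also proved. It is attained only by weights inversely proportional to the class standard deviations, whereas the RS equations select the inverse variances.

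## 1 Introduction

Resampling and reweighting are the usual remedies for class imbalance. Kang et al. (2020) observed, however, that deep networks learn better features when the data are left imbalanced, and Cao et al. (2019) reported a related effect.

Obuchi and Tanaka (2025) explained this with a two-class Gaussian model, measuring a feature by its overlap $m$ with the direction of the class centers. For equal variances and a centered decision boundary, they argued that uniform weights maximize $m$ whatever the loss and the imbalance. They also computed the effect of the weights in asymmetric cases for the zero-one and cross-entropy losses.

Their general argument establishes stationarity at uniform weights, and it assumes replica symmetry. This assumption matters because the optimization takes place on a sphere and the loss may be nonconvex. We ask how much of the picture holds for the actual minimizers, and how large an overlap any weighting can reach.

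We answer these questions when the ratio $\alpha$ of sample size to dimension is large. Most results concern the *strong-noise limit*, in which the class variances $\sigma_\pm^2$ are proportional to $\alpha$. The overlap then ranges over all of $(0,1)$. For the losses and weightings defined in sec. 2, we prove the following.

1. In the strong-noise limit with equal variances and zero rescaled bias, uniform weights are the unique global optimum for every nonincreasing, nonconstant loss. If either condition fails, no weighting is optimal for all losses (Theorems 4 and 5).
2. In the same limit with a fixed bias, the zero-one and cross-entropy learning curves have closed forms, with sharp upper bounds over all weightings (Theorem 6).
3. For the zero-one loss with fixed variances and bias, we find the smallest possible limit of $\alpha^{2/3}(1-m^2)$. The optimal weights are $s_y\propto1/\sigma_y$ at every bias and imbalance (Theorem 7).
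4. The RS equations fail in the settings of items 2 and 3. For the zero-one loss they predict zero overlap at strong noise, and the wrong exponent and weighting rule at fixed noise (Proposition 8).

The proofs replace the empirical loss by a spherical spin glass in an external field, whose ground state energy is known rigorously.

Section 2 gives the setup and related work, sec. 3 derives the results, and sec. 4 concludes. Two technical proofs are in the appendices.

## 2 Problem setup, formulation, and related work

### 2.1 Data-generation process

There are $M=\alpha N$ independent samples. A label $y=\pm1$ has probability $r_y>0$, and the input $x\in\mathbb R^N$ satisfies
$$yx=v_0+\sigma_y g ,$$
where $v_0$ is a unit vector and $g$ is standard Gaussian, independent of $y$. In the notation of Obuchi and Tanaka, $v_0=w_0/\sqrt N$.

A *weighting* attaches to each sample a bounded random variable $s\ge0$ with $\mathbb Es>0$. The pairs $(y_\mu,s_\mu)$ are i.i.d. and independent of the $g_\mu$. Class-wise reweighting is the case $s=s_y$, and random multiplicities describe resampling. The law of $(y,s)$ is fixed in all limits.

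### 2.2 Classifier and loss

For a unit vector $v$, put $m(v)=v\cdot v_0$. With loss $\ell$ and bias $b$, the empirical loss is
$$\mathcal H(v)=\sum_{\mu=1}^M s_\mu\,\ell\big(\sigma_{y_\mu}g_\mu\cdot v+m(v)+y_\mu b\big).$$
We call any unit $v$ with $\mathcal H(v)\le\inf\mathcal H+1$ a minimizer, and write $\hat m$ for its overlap.

The notation $\hat m\Rightarrow m$ means that for each $\varepsilon>0$ and all sufficiently large $\alpha$, the probability that all minimizers satisfy $|\hat m-m|\le\varepsilon$ tends to one as $N\to\infty$. We use it also for functions of $\hat m$ and $\alpha$.

For $f:\mathbb R\to\mathbb R$, let $\|f\|$ be the infimum of $\mathrm{TV}(B)+\mathrm{Lip}(P)$ over decompositions $f=B+P$, where TV is total variation and Lip is the Lipschitz constant. The **strong-noise limit** is
$$\sigma_y=\tau_y\sqrt\alpha,\qquad b/\sqrt\alpha\to\bar b,\qquad \ell(u)=L_\alpha(u/\sqrt\alpha).\tag{1}$$
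Here $\tau_\pm>0$ are fixed, $\sup_\alpha\|L_\alpha\|<\infty$, and $L_\alpha\to L$ almost everywhere with $\|L\|<\infty$. When $L_\alpha=L$, this amounts to fixing the noise and the loss and shrinking the class centers by $\alpha^{-1/2}$.

Two kinds of fixed loss fit (1) after an affine normalization.

- Every bounded, nonincreasing, nonconstant $\ell$, including the zero-one loss, gives $L(u)=\mathbf 1\{u<0\}$.
- The cross-entropy $\ell(u)=\log(1+e^{-2u})$, divided by $2\sqrt\alpha$, gives $L(u)=\max(-u,0)$.

### 2.3 Statistical mechanical formulation

A *kernel* is a series $K(q)=\sum_{k\ge1}\gamma_k^2q^k$, with $\gamma_k\ge0$, such that
$$K(1)-K(q)\le C\sqrt{1-q},\qquad -1\le q\le1.\tag{2}$$
Let $G$ be the centered Gaussian field on the unit sphere with covariance $K(v\cdot v')$. Its ground state energy in a field $h$ is
$$\mathcal E_K(h)=\lim_{N\to\infty}\mathbb E\sup_v\big\{G(v)/\sqrt N+h\,m(v)\big\}.$$

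Put $f_y(z)=\ell(\sigma_yz+1+yb)$, and let $\bar f_y$ be $f_y$ minus its standard Gaussian mean. To the learning problem we associate
$$K(q)=\mathbb E\big[s^2\bar f_y(z)\bar f_y(z')\big],\qquad h=-\sqrt\alpha\,\mathbb E\big[s\,zf_y(z)/\sigma_y\big].\tag{3}$$
Here $z,z'$ are standard Gaussians with correlation $q$, independent of $(y,s)$. If $a_{y,k}$ are the orthonormal Hermite coefficients of $f_y$, then $\gamma_k^2=\mathbb E[s^2a_{y,k}^2]$. Condition (2) follows from (A.1) below when $\|f_\pm\|<\infty$.

In the strong-noise limit, $K_*$ and $h_*$ denote (3) evaluated with $f_y(z)=L(\tau_yz+y\bar b)$ and $\sqrt\alpha/\sigma_y=1/\tau_y$.

### 2.4 Related work

Convex empirical risk minimization on Gaussian mixtures was solved rigorously by Mignacco et al. (2020) and Loureiro et al. (2021). Stromberg et al. (2025) optimized class weights for the square loss. Montanari and Saeed (2026) treat nonconvex problems in regimes where the landscape trivializes.

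Variational formulae for perceptron free energies beyond replica symmetry are now available (OpenAI, 2026), also for Gaussian mixtures (Chen and Mourrat, 2026; Camilli et al., 2026). To our knowledge, neither the optimal weights nor the zero-temperature learning curves below have been obtained from them. We do not use them.

The closest work in method is that of Montanari and Zhou (2026). They take a large-$\alpha$, weak-signal limit of a single-index model, compute the performance of a message passing algorithm, and interpret it through an equivalent tensor PCA model. The idea of a Gaussian equivalent in such a limit is therefore not new. Our concern is the global minimizers of possibly discontinuous losses and their dependence on the weights.

Our comparison is a Lindeberg argument in the style of Chatterjee (2005), parallel to the large-degree reduction of Dembo et al. (2017). The Gaussian ground state formula is due to Chen and Sen (2017); see also Jagannath and Tobasco (2017).

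The instability of RS solutions for error-counting losses is known in physics (Bouten, 1994), as is its effect on large-$\alpha$ behavior (Uezu and Kabashima, 1996; Abbara et al., 2020). The exponent in Theorem 7 and its variance-to-curvature ratio are those suggested by fixed-dimensional cube-root asymptotics (Kim and Pollard, 1990). Mukherjee et al. (2019) obtained cube-root rates up to logarithms in growing dimension.

## 3 Theoretical analysis

### 3.1 Overview

We first identify the overlap with the derivative of the Gaussian ground state energy. Strict monotonicity of this derivative settles the symmetric case. We then evaluate it for particular losses and compare the results with the RS equations.

### 3.2 Derivation of the overlap without the RS ansatz

The first lemma is proved in Appendix B. Parts (c) and (d) extend Propositions 1 and 2 of Chen and Sen (2017) to the kernels needed here.

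**Lemma 1.**

(a) The limit $\mathcal E_K(h)$ exists. For kernels with a common constant in (2), $\sup_h|\mathcal E_K(h)-\mathcal E_{\tilde K}(h)|\to0$ as $\|\gamma-\tilde\gamma\|_2\to0$.

(b) If $K\ne0$, then $\mathcal E_K$ is convex and differentiable on $h>0$. Its derivative $m_K(h)$ is strictly increasing, and $m_{c^2K}(ch)=m_K(h)$ for $c>0$.

(c) If $K''(1)\le K'(1)+h^2<\infty$, then $m_K(h)^2=h^2/(h^2+K'(1))$.

(d) If $q\in(0,1)$ solves $qK''(q)-K'(q)=h^2$ and $(K'')^{-1/2}$ is concave on $[q,1)$, then $m_K(h)^2=h^2/K''(q)$.

With $K$ and $h$ from (3), define
$$X(v)=\frac{\mathcal H(v_0)-\mathcal H(v)}{N\sqrt\alpha},\qquad Y(v)=\frac{G(v)-G(v_0)}{\sqrt N}+h\,(m(v)-1).$$
Let $T$ be the set of unit vectors within distance $\rho$ of $v_0$, and let $\sigma=\min_y\sigma_y$. The next result is proved in Appendix A.

**Proposition 2.** Let $\alpha\ge2$ and $1/\alpha\le\rho\le2$. Suppose $s$, $\|f_\pm\|$, $1/\sigma$ and $|t|/\sqrt\alpha$ are at most $C_0$. With probability tending to one as $N\to\infty$,
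$$\Big|\sup_T\{X+t(m-1)\}-\mathbb E\sup_T\{Y+t(m-1)\}\Big|\le\Delta,$$
where, for a constant $C$ depending only on $C_0$,
$$\Delta=C\log\alpha\left[\Big(\frac{\rho^2}{\alpha}\Big)^{1/6}+\frac{\rho}{\sqrt\sigma}+\frac{\sqrt\alpha\,\rho^4}{\sigma^2}\right].$$

Suppose that all minimizers lie in $T$, and that restricting to $T$ does not change the limiting Gaussian maxima for the tilts $0,\pm t$, where $t>0$. Evaluating the tilted function at a minimizer gives
$$\sup_T\{X\pm t(m-1)\}\ge\sup_TX\pm t(\hat m-1)-o(1).$$
Proposition 2 then yields, with probability tending to one,
$$\frac{\mathcal E_K(h)-\mathcal E_K(h-t)-3\Delta}{t}\le\hat m\le\frac{\mathcal E_K(h+t)-\mathcal E_K(h)+3\Delta}{t}.\tag{4}$$

**Theorem 3.** In the strong-noise limit (1), if $h_*>0$, then $\hat m\Rightarrow m_{K_*}(h_*)$.

*Proof.* Take $\rho=2$, so that $T$ is the whole sphere and $\Delta=O(\alpha^{-1/6}\log\alpha)$.

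The $L_\alpha$ have uniformly linear growth. Dominated convergence, together with (A.1) for the vanishing shift, gives $f_y\to L(\tau_y\,\cdot+y\bar b)$ in Gaussian $L^2$. Hence $h\to h_*$ and the coefficients $\gamma$ converge in $\ell^2$, with a common constant in (2). Also $K_*\neq0$, because $h_*>0$.

Let $\alpha\to\infty$ in (4) using Lemma 1(a), and then let $t\downarrow0$ using Lemma 1(b). ∎

The condition $h_*>0$ holds for every nonincreasing, nonconstant $L$.

### 3.3 Behavior of the overlap for general losses

#### 3.3.1 Equal variances and a centered boundary

**Theorem 4.** In the strong-noise limit, let $\tau_+=\tau_-=\tau$, $\bar b=0$ and $\mathbb E[zL(\tau z)]<0$. The limiting overlap is a strictly increasing function of $(\mathbb Es)^2/\mathbb Es^2$. For every imbalance, it is maximal if and only if $s$ is constant.

*Proof.* The two classes have the same limiting $f_y$. Thus $K_*=\mathbb E[s^2]K_1$ and $h_*=\mathbb E[s]h_1$, where $K_1$ and $h_1>0$ correspond to $s=1$. By Theorem 3 and Lemma 1(b), the overlap is
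$$m_{K_1}\Big(h_1\,\mathbb Es\big/\sqrt{\mathbb Es^2}\Big).$$
Strict monotonicity and the Cauchy–Schwarz inequality finish the proof. ∎

For example, when $r_+<1/2$, inverse-frequency weights give $(\mathbb Es)^2/\mathbb Es^2=4r_+r_-$. Undersampling to balance gives the smaller value $2r_+$.

#### 3.3.2 Unequal variances or a shifted boundary

Neither symmetry assumption can be removed, even if a nonuniform rule is allowed.

**Theorem 5.** In the strong-noise limit, suppose $\tau_+\ne\tau_-$ or $\bar b\ne0$. For every weighting, there is a convex, decreasing, Lipschitz $L$ for which some class-wise reweighting has a strictly larger limiting overlap.

*Proof.* First evaluate the Gaussian model for $L(u)=e^{-cu}$, with $0<c\le1/\max_y\tau_y$:
$$K_*(q)=\mathbb E\big[s^2e^{-2cy\bar b+c^2\tau_y^2}(e^{c^2\tau_y^2q}-1)\big],\qquad h_*=c\,\mathbb E\big[se^{-cy\bar b+c^2\tau_y^2/2}\big].$$
Since $K_*''\le K_*'$, Lemma 1(c) applies. By Cauchy–Schwarz, $h_*^2/K_*'(1)$ is maximal exactly when
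$$s\propto\tau_y^{-2}\exp\big(cy\bar b-\tfrac32c^2\tau_y^2\big).$$
The optimal $\log(s_+/s_-)$ is a constant plus $2c\bar b-\frac32c^2(\tau_+^2-\tau_-^2)$, which varies with $c$. The given weighting is therefore strictly beaten for some $c$.

Now replace $e^{-cu}$ on $u<-R$ by its tangent line at $-R$. Theorem 3 applies to this loss. As $R\to\infty$, the functions $f_y$ converge in Gaussian $L^2$. Moreover $K'(1)=\mathbb E[s^2f_y'(z)^2]$ stays bounded, so (2) holds uniformly.

By Lemma 1(a) the energies converge. Their derivatives converge too, since the energies are convex and the limit is differentiable. The strict inequality persists for large $R$. ∎

### 3.4 Learning curves and sharp bounds for two losses

For $A>0$, define $F_{01}(A)$ and $F_{\rm CE}(A)$ by
$$F_{01}=\frac{2q^2-1}{q},\qquad \frac{2q^2-1}{(1-q^2)^{3/2}}=A,\qquad \frac1{\sqrt2}<q<1,\tag{5}$$
$$F_{\rm CE}=\frac{\pi A}{2}\sin\theta,\qquad \theta+\cot\theta=\pi\Big(1+\frac A2\Big),\qquad 0<\theta<\frac\pi2 .\tag{6}$$
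Monotonicity determines $q$ and $\theta$ uniquely. Put $A_{\max}=\sum_yr_y/\tau_y^2$.

**Theorem 6.** Let $\sigma_y=\tau_y\sqrt\alpha$, and fix $b$ and a weighting.

(a) For the zero-one loss, or any fixed bounded, nonincreasing, nonconstant loss,
$$\hat m^2\Rightarrow F_{01}(A)\le F_{01}(A_{\max}),\qquad A=\frac{(\mathbb E[s/\tau_y])^2}{\mathbb Es^2}.$$
Equality holds if and only if $s\propto1/\sigma_y$.

(b) For the cross-entropy loss,
$$\hat m^2\Rightarrow F_{\rm CE}(A)\le F_{\rm CE}(A_{\max}),\qquad A=\frac{(\mathbb Es)^2}{\mathbb E[s^2\tau_y^2]}.$$
Equality holds if and only if $s\propto1/\sigma_y^2$.

(c) For every $A>0$, $\;F_{01}(A)<A/(A+2)<F_{\rm CE}(A)$.

*Proof.* (a) The limiting function is $f_y=\mathbf 1\{z<0\}$. Hence $K_*=\mathbb E[s^2]\arcsin(q)/(2\pi)$ and $h_*=\mathbb E[s/\tau_y]/\sqrt{2\pi}$. By scaling, we may take $K=\arcsin$ and $h^2=A$.

Then $K''=q(1-q^2)^{-3/2}$, and the equation in Lemma 1(d) is the one in (5). For $\psi=(K'')^{-1/2}$, differentiation gives
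$$\frac{\psi''}{\psi}=\frac34\left(\frac1{q^2}-\frac{q^2}{(1-q^2)^2}\right).$$
This is nonpositive exactly when $q\ge1/\sqrt2$. Lemma 1(d) therefore applies for every $A>0$ and gives $m^2=A/K''(q)=F_{01}(A)$.

(b) Now $f_y=\tau_y\max(-z,0)$. Thus $h_*=\mathbb Es/2$ and $K_*'(q)=\mathbb E[s^2\tau_y^2]\,\mathbb P(z<0,z'<0)$. After scaling and setting $q=\cos\theta$,
$$h^2=\frac A4,\qquad K'=\frac{\pi-\theta}{2\pi},\qquad K''=\frac1{2\pi\sin\theta}.$$
The function $(K'')^{-1/2}\propto(1-q^2)^{1/4}$ is concave, and Lemma 1(d) gives (6).

Both curves are strictly increasing by Lemma 1(b). In both cases, Cauchy–Schwarz gives $A\le A_{\max}$ with the stated equality condition.

(c) From (5),
$$\frac{F_{01}}{A(1-F_{01})}=\frac{(1+q)\sqrt{1-q^2}}{1+2q}.$$
The right side decreases in $q$ and equals $1/2$ at $q=1/\sqrt2$. This proves the first inequality.

From (6), $F_{\rm CE}=\frac A{A+2}(\cos\theta+\theta\sin\theta)$. The last factor equals one at $\theta=0$ and has derivative $\theta\cos\theta>0$. This proves the second. ∎

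In this limit, no weighting of a bounded nonincreasing loss matches the optimally weighted cross-entropy.

### 3.5 The zero-one loss at fixed noise

The rule $s\propto1/\sigma_y$ also holds when the variances stay fixed.

**Theorem 7.** Fix $\sigma_\pm>0$, $b$ and a weighting, and put $e_y=\exp(-(1+yb)^2/(2\sigma_y^2))$. For the zero-one loss,
$$\alpha^{2/3}(1-\hat m^2)\Rightarrow\frac32\left(\frac{\mathbb E[s^2e_y]}{(\mathbb E[se_y/\sigma_y])^2}\right)^{2/3}\ge\frac32\Big(\sum_y\frac{r_ye_y}{\sigma_y^2}\Big)^{-2/3}.$$
Equality holds if and only if $s\propto1/\sigma_y$.

*Proof.* We first evaluate the Gaussian model. Let $\kappa_y=(1+yb)/\sigma_y$. The derivative of a bivariate Gaussian distribution function in its correlation is its density, so (3) gives
$$K'(q)=\frac{\mathbb E[s^2e^{-\kappa_y^2/(1+q)}]}{2\pi\sqrt{1-q^2}},\qquad h^2=\frac{\alpha}{2\pi}\big(\mathbb E[se_y/\sigma_y]\big)^2 .$$
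Thus $K'=a(q)(1-q)^{-1/2}$, where $a$ is smooth near $1$ and $a(1)=\mathbb E[s^2e_y]/(2^{3/2}\pi)$. It follows that $(K'')^{-1/2}$ is $(1-q)^{3/4}$ times a smooth positive function, and hence is concave near $1$.

As $h\to\infty$, the solution of $qK''-K'=h^2$ satisfies $(1-q)^{3/2}\sim a(1)/(2h^2)$. By Lemma 1(d),
$$1-m_K(h)^2=1-q+\frac{K'(q)}{K''(q)}\sim3(1-q)\sim3\Big(\frac{a(1)}{2h^2}\Big)^{2/3}.\tag{7}$$
This is the claimed limit multiplied by $\alpha^{-2/3}$.

To transfer (7), we localize both problems. Half-spaces have VC dimension $N+1$. The standard uniform VC bound and the bounded differences inequality give $\sup_v|\mathcal H-\mathbb E\mathcal H|\le C\sqrt{MN}$ with probability tending to one.

The mean is $M\,\mathbb E[s\Phi(-(m+yb)/\sigma_y)]$, where $\Phi$ is the Gaussian distribution function. Its derivative in $m$ is at most $-cM$ on $[-1,1]$. All minimizers therefore satisfy $1-\hat m\le C\alpha^{-1/2}$.

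The same bound holds for Gaussian maximizers in any field of size at least $h/2$, since $\sup|G|\le C\sqrt N$ with probability tending to one. By Gaussian concentration, the restricted and unrestricted expected maxima have the same limit.

We may thus use (4) with $\rho=C\alpha^{-1/4}$, for which $\Delta=O(\alpha^{-1/4}\log\alpha)$. Take $t=\eta h$ with $0<\eta<1/2$. Then $\Delta/t=O(\alpha^{-3/4}\log\alpha)=o(\alpha^{-2/3})$, and convexity gives
$$m_K((1-\eta)h)-o(\alpha^{-2/3})\le\hat m\le m_K((1+\eta)h)+o(\alpha^{-2/3}).$$
Apply (7) and let $\eta\downarrow0$. The lower bound and its equality case follow from Cauchy–Schwarz. ∎

With equal variances, uniform weights are consequently optimal at leading order for *every* fixed bias. This agrees with the observation of Obuchi and Tanaka that the zero-one loss prefers uniform weights even after the bias is tuned for overlap.

### 3.6 Comparison with the RS equations

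For class weights $s_\pm>0$, the RS equations of Obuchi and Tanaka reduce to
$$m=\alpha\sum_y\frac{r_y}{\sigma_y}\mathbb E\,d_y,\qquad 1-m^2=\alpha\sum_yr_y\,\mathbb E\,d_y^2,\tag{8}$$
where $\chi>0$ and
$$d_y(z)=\arg\min_d\Big\{\frac{d^2}{2\chi}+s_y\ell\big(\sigma_y(z+d)+m+yb\big)\Big\}.$$
Our $d_y$ is their $\sqrt\chi\,v_y$, and jumps of the loss are treated by smoothing as they prescribe. In their printed equation for $\tilde\chi$, the factor $\sigma_y^2$ should read $1/\chi$. Extremizing their energy gives this form, and their Appendix C uses it.

**Proposition 8.** As $\alpha\to\infty$ with $b$ and $s_\pm>0$ fixed, solutions of (8) behave as follows.

(a) For the zero-one loss with $\sigma_y=\tau_y\sqrt\alpha$, $m\to0$.

(b) For the zero-one loss with fixed $\sigma_\pm$, $\sqrt\alpha(1-m^2)$ has a positive limit, which is smallest exactly when $s_y\propto1/\sigma_y^2$.

(c) For the cross-entropy with $\sigma_y=\tau_y\sqrt\alpha$, $m^2\to A/(A+2)$, with $A$ as in Theorem 6(b).

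*Proof.* For the zero-one loss, $d_y=u\,\mathbf 1\{0<u<T_y\}$, where $u=-z-(m+yb)/\sigma_y$ and $T_y=\sqrt{2\chi s_y}$. The second equation of (8) forces $T_y\to0$.

Let $p_y$ be the standard Gaussian density at $(m+yb)/\sigma_y$. Then $\mathbb Ed_y\sim p_yT_y^2/2$ and $\mathbb Ed_y^2\sim p_yT_y^3/3$. Eliminating $\chi$ gives
$$\frac{1-m^2}{m^{3/2}}\sim\frac{2^{3/2}}{3\sqrt\alpha}\,\frac{\sum_yr_yp_ys_y^{3/2}}{\big(\sum_yr_yp_ys_y/\sigma_y\big)^{3/2}}.$$
At strong noise the right side has order $\alpha^{1/4}$, which proves (a). At fixed noise it forces $m\to1$, and Hölder's inequality gives (b).

For the cross-entropy, put $\lambda_y=2\chi s_y\sigma_y$. Then
$$d_y=\frac{\lambda_y}{1+e^{2(\sigma_y(z+d_y)+m+yb)}}.$$
For large $\alpha$ and $z\le-2$, this implies $d_y\ge\min(1,\lambda_y/2)$. So (8) forces $\lambda_y\to0$, and $d_y/\lambda_y\to\mathbf 1\{z<0\}$ boundedly for $z\neq0$. Hence $m\sim\alpha\chi\,\mathbb Es$ and $1-m^2\sim2\alpha\chi^2\,\mathbb E[s^2\sigma_y^2]$, which proves (c). ∎

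As an example, take the unweighted zero-one loss with $\sigma_\pm^2=\alpha/4$. Then $A=4$ and $q=\sqrt3/2$ in (5). The true overlap tends to $3^{-1/4}\approx0.76$, while the RS overlap tends to zero.

For the values $\sigma_+=1$ and $\sigma_-=1/2$ used by Obuchi and Tanaka, with $s_++s_-=1$, the asymptotically best zero-one weight is $s_+=1/3$. The RS equations give $1/5$.

By Theorem 6(c), the RS equations fail at strong noise even for the convex cross-entropy loss. This does not conflict with their simulations, which used $\sigma_\pm\le1$.

## 4 Conclusion

In the strong-noise limit, the conclusion that uniform weights are best holds globally and without the RS ansatz, for all nonincreasing, nonconstant losses in our class. Equal variances and zero rescaled bias are exactly the conditions under which one weighting serves every loss.

The quantitative RS predictions fail in the regimes studied here. Theorems 6 and 7 replace them with exact values and attained bounds.

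All results take $N\to\infty$ before $\alpha\to\infty$, with a fixed weighting and a prescribed bias. They do not settle optimality at a fixed finite $\alpha$, and they do not address how the minimizers can be computed.

## A Comparison with the Gaussian model

We prove Proposition 2. Constants depend only on $C_0$, and random bounds hold with probability tending to one.

**Moments.** Let $\|f\|\le C_0$, let $v,v'$ be unit vectors, and let $|a|\le C$. Put $D=f(g\cdot v+a)-f(g\cdot v')$ and $\delta=\|v-v'\|+|a|$. We claim that
$$\mathbb E|D|^p\le(C\sqrt p)^p\,\delta,\qquad p\ge2.\tag{A.1}$$
Write $f=B+P$. The Lipschitz part contributes at most $(C\delta\sqrt p)^p$. For the other part, there is a measure $\nu$ of mass at most $C$ with $|B(u)-B(u')|\le\nu([u,u'])$ for $u\le u'$.

Any fixed point lies between $g\cdot v+a$ and $g\cdot v'$ with probability at most $C\delta$. For $v\cdot v'<0$ this is trivial. Otherwise, condition on $g\cdot(v-v')$ and use the bounded density of the independent variable $g\cdot(v+v')$. Integrating against $\nu$ proves (A.1).

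For i.i.d. variables satisfying (A.1), Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_{\mu\le M}(D_\mu-\mathbb ED_\mu)\Big|>C\big(\sqrt{M\delta x}+x\big)\Big)\le2e^{-x}.\tag{A.2}$$

By (2), the canonical metric $d$ of $G$ is at most $C\|v-v'\|^{1/2}$. Dudley's entropy bound gives
$$\mathbb E\sup_{d(v,v')\le\eta}|G(v)-G(v')|\le C\eta\sqrt{N\log(2+1/\eta)}.\tag{A.3}$$

**Step 1: discretization.** Let $\mathcal N$ be an $\alpha^{-2}$-net of $T$ with $\log|\mathcal N|\le CN\log\alpha$. Write
$$\mathcal H(v)=\sum_\mu s_\mu f_{y_\mu}(u_\mu(v)),\qquad u_\mu(v)=g_\mu\cdot v+\frac{m(v)-1}{\sigma_{y_\mu}}.$$
The matrix with rows $g_\mu$ has norm at most $C\sqrt M$. If $v'$ is the net point nearest to $v$, then
$$\sum_\mu(u_\mu(v)-u_\mu(v'))^2\le CM\alpha^{-4}.$$
The Lipschitz parts therefore change $\mathcal H$ by at most $CN$. At most $CN$ samples move by more than $1/\alpha$, and their bounded-variation parts also contribute at most $CN$. The remaining contribution is at most
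$$C\sum_\mu\nu_{y_\mu}\big([u_\mu(v')-1/\alpha,\;u_\mu(v')+1/\alpha]\big).$$
These summands are bounded and have mean at most $C/\alpha$. By (A.2) and a union bound, the sum is at most $CN\log\alpha$ for all $v'\in\mathcal N$.

Passing from $T$ to $\mathcal N$ thus changes the supremum involving $X$ by $O(\alpha^{-1/2}\log\alpha)$. The same holds for the expected supremum involving $Y$, by (A.3) and $|h|+|t|\le C\sqrt\alpha$.

**Step 2: extracting the field.** Put
$$R_\mu(v)=s_\mu\big[f_{y_\mu}(u_\mu(v))-f_{y_\mu}(g_\mu\cdot v)\big].$$
Since $1-m(v)\le\rho^2/2$, this satisfies (A.1) with $\delta=\rho^2/\sigma$. Differentiating the Gaussian density gives $\mathbb Ef(z+a)-\mathbb Ef(z)=a\,\mathbb E[zf(z)]+O(a^2)$. By (A.2), uniformly on $\mathcal N$,
$$-\frac{\sum_\mu R_\mu(v)}{N\sqrt\alpha}=h(m(v)-1)+O\Big(\frac{\sqrt\alpha\rho^4}{\sigma^2}+\rho\sqrt{\frac{\log\alpha}\sigma}+\frac{\log\alpha}{\sqrt\alpha}\Big).$$
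It remains to analyze $\max_{\mathcal N}\{\sum_\mu D_\mu+\varphi\}$, where
$$D_\mu(v)=s_\mu\big[f_{y_\mu}(g_\mu\cdot v_0)-f_{y_\mu}(g_\mu\cdot v)\big],\qquad\varphi=N\sqrt\alpha\,(h+t)(m-1).$$
The fields $D_\mu$ are i.i.d. and centered, with the covariance of $G(v)-G(v_0)$. Both they and these Gaussian increments satisfy (A.1) with $\delta=\rho$.

**Step 3: replacement.** For $0<\beta\le1$, let
$$F(S)=\beta^{-1}\log\sum_{v\in\mathcal N}e^{\beta(S(v)+\varphi(v))},$$
and write $\langle\cdot\rangle_S$ for the corresponding Gibbs average. The function $F$ differs from the maximum by at most $\beta^{-1}\log|\mathcal N|$.

Let $D$ be one summand, original or Gaussian, independent of $S$. For $0\le\theta\le1$,
$$\Big|\frac{d^3}{d\theta^3}F(S+\theta D)\Big|\le8\beta^2\langle|D|^3\rangle_{S+\theta D}\le8\beta^2\langle|D|^3e^{|D|}\rangle_S\,\langle e^{|D|}\rangle_S .$$
The last step uses Jensen's inequality in the form $\langle e^{\beta\theta D}\rangle_S^{-1}\le\langle e^{-\beta\theta D}\rangle_S$.

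For any $v,v'\in\mathcal N$, put $W=|D(v)|+|D(v')|$. Expanding the exponential and using (A.1) gives $\mathbb E[W^3e^W]\le C\rho$. The expected absolute third derivative is therefore at most $C\beta^2\rho$.

The expectations of the first two derivatives at $\theta=0$ depend on $D$ only through its mean and covariance. Replacing the $M$ summands by Gaussian ones, one at a time, changes $\mathbb EF$ by at most $CM\beta^2\rho$. The Gaussian sum has the law of $\sqrt M(G-G(v_0))$.

Removing one summand changes $F$ by $\beta^{-1}\log\langle e^{\beta D}\rangle_S$, whose absolute value is at most $\langle e^{|D|}\rangle_S$. The Efron–Stein inequality gives $\operatorname{Var}F\le CM$, so $F/(N\sqrt\alpha)$ concentrates.

Choose $\beta=(\alpha\rho)^{-1/3}$. After division by $N\sqrt\alpha$, the error of this step is at most $C(\rho^2/\alpha)^{1/6}\log\alpha$. This also dominates the terms $\alpha^{-1/2}\log\alpha$ above, which proves Proposition 2. ∎

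## B Ground state computation

We prove Lemma 1. Let $\Psi$ be the set of positive, nonincreasing, concave functions on $[0,1)$, and define
$$2Q_h(\psi)=(h^2+K'(0))\psi(0)+\int_0^1\Big(K''\psi+\frac1\psi\Big)dq .$$
For polynomial $K$ with $K'(0)=0$, Theorem 1 of Chen and Sen (2017) states that
$$\mathcal E_K(h)=\min_{\psi\in\Psi}Q_h(\psi).\tag{B.1}$$
They write $\psi(q)$ as a constant minus the integral of a nonnegative nondecreasing function, and require $\inf\psi>0$. Adding a small constant to $\psi$ shows that this requirement does not change the minimum.

A linear term of $K$ is an independent Gaussian external field. Combined with $hv_0$, it has length tending to $\sqrt{h^2+K'(0)}$. Rotation invariance then gives (B.1) for all polynomial kernels.

**Part (a).** Realize $G=\sum_k\gamma_kG_k$ and $\tilde G=\sum_k\tilde\gamma_kG_k$ with the same independent fields $G_k$ of covariance $q^k$. The difference has variance $\eta^2=\|\gamma-\tilde\gamma\|_2^2$. It satisfies (2), because $(\gamma_k-\tilde\gamma_k)^2\le\gamma_k^2+\tilde\gamma_k^2$.

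By (A.3), the two expected maxima differ by at most $C\eta\sqrt{\log(2+1/\eta)}$, uniformly in $N$ and $h$. This proves continuity. Applied to the polynomial truncations $K_n$ of $K$, it also proves existence of the limit.

Formula (B.1) now extends to all kernels when $h>0$. Truncation lowers $Q_h$, so $\mathcal E_K(h)\le\inf Q_h$. The minimizers for $K_n$ are bounded by $2\mathcal E_{K_n}(h)/h^2$. By Helly's theorem, a subsequence converges pointwise to a nonincreasing concave $\psi$. Fatou's lemma gives $Q_h(\psi)\le\mathcal E_K(h)$, and finiteness forces $\psi>0$ on $[0,1)$.

**Part (b).** Convexity and scaling follow from the definition. If $\psi$ minimizes $Q_h$, then $h'\mapsto Q_{h'}(\psi)$ is a smooth upper bound touching the convex function $\mathcal E_K$ at $h$. Hence $\mathcal E_K$ is differentiable there, with
$$m:=m_K(h)=h\psi(0)>0.\tag{B.2}$$

We next show that $\psi$ is constant on $[0,m^2]$. Comparing $\psi$ with $\min(\psi,c)$, for $0<c<\psi(0)$, gives
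$$0\le-h^2(\psi(0)-c)+\big|\{\psi>c\}\big|\Big(\frac1c-\frac1{\psi(0)}\Big).$$
Dividing by $\psi(0)-c$ and letting $c\uparrow\psi(0)$ shows that $\{\psi=\psi(0)\}$ has length at least $m^2$. If $m=1$, the constant $1/h$ would minimize $Q_h$, which forces $K'(1)=0$. Thus $m<1$, and $\psi=m/h$ on $[0,m^2]$.

Any $\phi\in\Psi$ equal to $m/h$ on $[0,m^2]$ satisfies
$$2Q_h(\phi)=2hm+J(\phi),\qquad J(\phi)=K'(m^2)\phi(m^2)+\int_{m^2}^1\Big(K''\phi+\frac1\phi\Big)dq .$$
Suppose $m_K(h_1)=m_K(h_2)=m$ with $h_1<h_2$, and let $\psi_1,\psi_2$ be corresponding minimizers. Then $2\mathcal E_K(h)-2hm$ is constant on $[h_1,h_2]$, and equals both $J(\psi_1)$ and $J(\psi_2)$.

The average $\phi=(\psi_1+\psi_2)/2$ equals $m/h$ on $[0,m^2]$, where $h$ is the harmonic mean of $h_1$ and $h_2$. By continuity, $\psi_1\ne\psi_2$ just to the right of $m^2$. Strict convexity of $1/\phi$ gives $J(\phi)<J(\psi_1)$, so $Q_h(\phi)<\mathcal E_K(h)$. This contradicts (B.1), and $m_K$ is strictly increasing.

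**Parts (c) and (d).** Take $q=1$ in case (c), and put $c=(h^2+K'(q))/q$ in both cases. Then $c\ge K''$ on $[0,q)$ and $h^2+K'(0)=\int_0^q(c-K'')$. For every $\psi\in\Psi$, monotonicity gives
$$2Q_h(\psi)\ge\int_0^q\Big(c\psi+\frac1\psi\Big)+\int_q^1\Big(K''\psi+\frac1\psi\Big)\ge2q\sqrt c+2\int_q^1\sqrt{K''}.$$
Equality holds for the function equal to $c^{-1/2}$ up to $q$ and to $(K'')^{-1/2}$ afterwards. In case (d) we have $c=K''(q)$, so this function belongs to $\Psi$ by the concavity assumption. By (B.2), $m_K(h)^2=h^2/c$. ∎
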